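\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\botimes}{\mathbin{\bar{\otimes}}}

\begin{document}

\title{A Short Proof of the Residual Energy Bounds for Systems with Renewable Energy Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Jiang and Marinakis bounded the tail of a node's remaining energy from above and from below, given stochastic charging and discharging curves. We prove their theorem, under its original hypotheses, in a few lines and without auxiliary lemmas. The upper bound is the classical backlog argument, read from a single identity. The lower bound holds because the charging model forces its right-hand side to be at most zero. The same identity proves the lower bound with this degeneracy removed, provided that the curves are compared only over the elapsed time. An example shows that this proviso cannot be dropped. We also give a counterexample to the accompanying service guarantee, and prove a replacement that assumes a stochastic lower bound on the service which the energy can support.
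\end{abstract}

\begin{IEEEkeywords}
Stochastic Network Calculus, Energy Harvesting, Residual Energy, Tail Bounds
\end{IEEEkeywords}

\section{Introduction}

A node that runs on sunlight or wind does not control its supply. If it spends too fast, its battery empties, and if it spends too slowly, energy is wasted. Its designer therefore needs estimates of the stored energy from both sides, valid for any dependence between supply and consumption.

Wu, Jiang and Marinakis~\cite{WJM} gave such estimates in their Theorem~1, which we take as their main theorem. Their proof has two stages. A lemma, treated in an appendix, bounds the tail of a sum of dependent random variables. A chain of nested suprema and infima then compares the remaining energy with such a sum. The chain is written out for the lower bound only, and one of its steps replaces a supremum over $[0,t]$ by a supremum over all times, which is not valid in general.

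Both stages can be dispensed with. For each length of a time window ending at $t$, the remaining energy is a sum of three terms. The sum does not depend on the length, so we may choose whichever length is convenient. This gives the following results.

\begin{itemize}
\item We prove the theorem of~\cite{WJM} in full, with the same hypotheses and constants (Theorem~\ref{thm:main}). The proof shows that its lower bound is true but carries no information.
\item We prove a lower bound of the same form that can be informative (Theorem~\ref{thm:lower}), so the simplification does not rest on that degeneracy. The charging hypothesis is weaker than in~\cite{WJM}, but the curves may be compared only over windows of length at most $t$.
\item We show that the energy-constrained service guarantee of~\cite{WJM} is false as stated. We prove a version that assumes a lower bound on the energy-supported service (Theorem~\ref{thm:service}).
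\end{itemize}

For the upper bound taken alone we claim no new idea. It is the standard backlog bound, and our gain over its usual proof is one of presentation. The substantive simplification is in the lower bound.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:energy} recalls the energy models and proves the bounds. Section~\ref{sec:service} treats the service guarantee. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Basic Notations}\label{sec:notation}

Let $\mathcal{F}$ and $\bar{\mathcal{F}}$ be the sets of non-negative real functions on $[0,\infty)$ that are non-decreasing and non-increasing, respectively. We write $f\wedge g$ for the pointwise minimum, and
\begin{align*}
f\otimes g(y)&=\inf_{0\le a\le y}\{f(a)+g(y-a)\},\\
f\botimes g(y)&=\sup_{0\le a\le y}\{f(a)+g(y-a)\},\\
f\oslash g(0)&=\sup_{u\ge0}\{f(u)-g(u)\}.
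\end{align*}
For $y<0$, including $y=-\infty$, the range of $a$ is empty. Then $f\otimes g(y)=+\infty$ and $f\botimes g(y)=-\infty$.

The energy charged up to time $t$ is $C(t)$, and the energy discharged is $C^*(t)$. Both vanish at $t=0$. We put $C(s,t)=C(t)-C(s)$. The remaining energy is
\[
E(t)=C(t)-C^*(t).
\]
As in~\cite{WJM}, the suprema and infima of processes that appear inside probabilities are assumed measurable. No independence is assumed anywhere.

\section{Energy Models and Residual Energy}\label{sec:energy}

\subsection{The Charging and Discharging Models}

The next two definitions come from~\cite{WJM}. In both, the curves $\alpha_i,\beta_i$ belong to $\mathcal{F}$, and the bounding functions $f_i,g_i$ belong to $\bar{\mathcal{F}}$.

\begin{definition}\textbf{Charging.}
We write $C\sim_{sec}\langle f_1,\alpha_1,f_2,\alpha_2\rangle$ if, for all $t,x\ge0$,
\begin{align}
\Prob\{\inf_{0\le s\le t}[C(s,t)-\alpha_1(t-s)]>x\}&\ge f_1(x),\label{eq:c1}\\
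\Prob\{\sup_{0\le s\le t}[C(s,t)-\alpha_2(t-s)]>x\}&\le f_2(x).\label{eq:c2}
\end{align}
\end{definition}

\begin{definition}\textbf{Discharging.}
We write $C^*\sim_{sed}\langle g_1,\beta_1,g_2,\beta_2\rangle$ if, for all $t,x\ge0$,
\begin{align}
\Prob\{C\otimes\beta_1(t)-C^*(t)>x\}&\ge g_1(x),\label{eq:d1}\\
\Prob\{C\otimes\beta_2(t)-C^*(t)>x\}&\le g_2(x).\label{eq:d2}
\end{align}
\end{definition}

\subsection{Bounds on the Remaining Energy}

The question is: \textit{what do these models imply about $\Prob\{E(t)>x\}$?} Fix $t$ and $i\in\{1,2\}$. For every window length $u\in[0,t]$, cancellation gives
\begin{equation}
\begin{split}
E(t)={}&\underbrace{C(t-u,t)-\alpha_i(u)}_{X_i(u)}
+\underbrace{\alpha_i(u)-\beta_i(u)}_{V_i(u)}\\
&+\underbrace{C(t-u)+\beta_i(u)-C^*(t)}_{Y_i(u)}.
\end{split}\label{eq:id}
\end{equation}
With $u$ ranging over $[0,t]$, the random variables in (\ref{eq:c1})--(\ref{eq:d2}) are, in order, $\inf X_1$, $\sup X_2$, $\inf Y_1$ and $\inf Y_2$.

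\begin{theorem}[{\cite[Theorem~1]{WJM}}]\label{thm:main}
Let $C\sim_{sec}\langle f_1,\alpha_1,f_2,\alpha_2\rangle$ and $C^*\sim_{sed}\langle g_1,\beta_1,g_2,\beta_2\rangle$. Put $v_i=\alpha_i\oslash\beta_i(0)$. For every $t\ge0$ and every real $x$,
\begin{align}
\Prob\{E(t)>x\}&\ge f_1\botimes g_1(x-v_1)-1,\label{eq:L}\\
\Prob\{E(t)>x\}&\le f_2\otimes g_2(x-v_2).\label{eq:U}
\end{align}
\end{theorem}

\begin{IEEEproof}
Since $X_1(0)=-\alpha_1(0)\le0$, condition (\ref{eq:c1}) forces $f_1\equiv0$. Also $g_1\le1$ by (\ref{eq:d1}). Hence the right-hand side of (\ref{eq:L}) is at most $0$, and (\ref{eq:L}) holds.

For (\ref{eq:U}), let $a,b\ge0$ satisfy $a+b=x-v_2$. Outside an event of probability at most $f_2(a)+g_2(b)$, we have $\sup X_2\le a$ and $\inf Y_2\le b$. Then (\ref{eq:id}) gives $E(t)\le a+v_2+Y_2(u)$ for every $u$, so $E(t)\le a+v_2+b=x$. Take the infimum over $(a,b)$.
\end{IEEEproof}

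\subsection{A Lower Bound Without the Degeneracy}

Theorem~\ref{thm:main} is now proved, but (\ref{eq:L}) says nothing, because (\ref{eq:c1}) demands a surplus of energy even in a window of length zero. There are two natural remedies. One is to let $\alpha_1$ take negative values, as the example $\alpha_1(u)=\rho u-\sigma_1$ in~\cite[Remark~2]{WJM} already does. The other is to leave out the empty window. The next theorem covers both.

\begin{theorem}\label{thm:lower}
Fix $t\ge0$ and a non-empty set $W\subseteq[0,t]$. Let $\alpha_1$ be a real function of any sign, let $\beta_1\in\mathcal{F}$, and suppose that
\[
v_W=\sup_{u\in W}\{\alpha_1(u)-\beta_1(u)\}
\]
is finite. Assume that (\ref{eq:d1}) holds at time $t$ for all $x\ge0$, and that for each $u\in W$ and each $a\ge0$,
\begin{equation}
\Prob\{C(t-u,t)-\alpha_1(u)>a\}\ge f_1(a).\label{eq:point}
\end{equation}
Then, for every real $x$,
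\begin{equation}
\Prob\{E(t)>x\}\ge f_1\botimes g_1(x-v_W)-1.\label{eq:LW}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $a,b\ge0$ satisfy $a+b=x-v_W$, and let $\varepsilon>0$. Choose a non-random $u\in W$ with $V_1(u)\ge v_W-\varepsilon$. By (\ref{eq:id}), $E(t)>x$ whenever $X_1(u)>a$ and $\inf Y_1>b+\varepsilon$. The union bound on the complements of these two events gives
\[
\Prob\{E(t)>x\}\ge f_1(a)+\Prob\{\inf Y_1>b+\varepsilon\}-1.
\]
As $\varepsilon\downarrow0$, the last probability tends to $\Prob\{\inf Y_1>b\}\ge g_1(b)$. Take the supremum over $(a,b)$.
\end{IEEEproof}

\begin{remark}
Condition (\ref{eq:c1}) implies (\ref{eq:point}) with $W=[0,t]$, and for this $W$ the bound (\ref{eq:LW}) is what the argument of~\cite{WJM} yields once its invalid step is removed. Condition (\ref{eq:point}) concerns one window at a time, so no sample-path estimate of the supply is needed. If the supremum defining $v_1$ is attained in $W$, then (\ref{eq:LW}) is exactly (\ref{eq:L}). For instance, this holds at every $t$ when $W=[0,t]$ and $\alpha_1-\beta_1$ is non-increasing.
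\end{remark}

In general, $v_W$ cannot be replaced by $v_1$.

\begin{example}
Take the deterministic system $C(t)=2t$, $C^*(t)=2t-\min(t,4)$, so that $E(t)=\min(t,4)$. Let $\alpha_1(u)=2u-1$ and $\beta_1(u)=C^*(u)+1$. Then
\begin{align*}
X_1(u)&=1,\qquad V_1(u)=\min(u,4)-2,\\
Y_1(u)&=1+\min(t,4)-\min(u,4).
\end{align*}
Thus $\inf X_1=\inf Y_1=1$, and (\ref{eq:c1}) and (\ref{eq:d1}) hold with $f_1$ and $g_1$ both equal to the indicator of $[0,1)$.

Here $v_1=2$, so (\ref{eq:L}) with $x=2$ would give $E(t)>2$ almost surely. This is false for $t\le2$. The other remedy fares no better: use integer times, omit $s=t$ from (\ref{eq:c1}), and replace $\alpha_1$ by $\max(\alpha_1,0)$. The same contradiction appears at $t=1$.

By contrast, with $\alpha_1(u)=2u-1$ and $W=[0,t]$ we have $v_W=E(t)-2$. The right-hand side of (\ref{eq:LW}) is then $1$ for $v_W\le x<E(t)$ and $0$ for $x\ge E(t)$. So Theorem~\ref{thm:lower} is exact here for all $x\ge v_W$.
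\end{example}

\section{Service Guarantee of a Single Node}\label{sec:service}

\subsection{System Model}

The other principal claim of~\cite{WJM} concerns service. Let $A$ be the cumulative input of a node, with $A(0)=0$, and let $S$ be the output the node would produce with unlimited energy. For an invertible power-rate function $\mathcal{P}$, the charged energy supports the service
\[
S_C(t)=\int_0^t\mathcal{P}^{-1}(C'(y))\,dy.
\]
Following~\cite{WJM}, the actual output is $A^*=S\wedge S_C$, and the backlog is $B=A-A^*$.

\begin{definition}\textbf{Service curve}~\cite{Jiang}\textbf{.}
For an output process $Z$, $\beta\in\mathcal{F}$ and $g\in\bar{\mathcal{F}}$, we write $Z\sim_{sc}\langle g,\beta\rangle$ if, for all $t,x\ge0$,
\[
\Prob\{\sup_{0\le s\le t}[A\otimes\beta(s)-Z(s)]>x\}\le g(x).
\]
\end{definition}

Theorem~2 of~\cite{WJM} asserts that $S\sim_{sc}\langle g,\beta\rangle$ and $C\sim_{sec}\langle f_1,\alpha_1,f_2,\alpha_2\rangle$ imply
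\[
A^*\sim_{sc}\langle g\otimes f_2,\ \beta\wedge\dot\alpha_2\rangle,\qquad
\dot\alpha_2(t)=\int_0^t\mathcal{P}^{-1}(\alpha_2(y))\,dy.
\]
This cannot hold, since an upper bound on the supply does not guarantee any service.

\begin{example}
Let $\mathcal{P}(r)=r$, $C(t)=t/2$, and $A(t)=S(t)=\beta(t)=\alpha_2(t)=t$. The hypotheses hold with $\alpha_1=0$ and $f_1=f_2=g=0$. We have $A^*(t)=t/2$ and $\dot\alpha_2(u)=u^2/2$, or $\dot\alpha_2(u)=u$ if the integrand is meant to contain $\alpha_2'$. In both cases $(\beta\wedge\dot\alpha_2)(u)\ge u-1/2$, so
\[
A\otimes(\beta\wedge\dot\alpha_2)(t)-A^*(t)\ge(t-1)/2.
\]
The right-hand side is positive for $t>1$, whereas the assertion makes the left-hand side almost surely non-positive.

The example also refutes Theorem~5 of~\cite{WJM}, whose one-node case is the same assertion. It refutes Theorem~3 there as well. With arrival curve $\alpha(t)=t$ and bounding function $0$, that theorem bounds the backlog by $1/2$, but $B(t)=t/2$.
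\end{example}

\subsection{A Corrected Guarantee}

What is needed is control of the shortfall of $S_C$, rather than of its excess.

\begin{theorem}\label{thm:service}
Let $S\sim_{sc}\langle g,\beta\rangle$. Suppose that $\gamma\in\mathcal{F}$ and $k\in\bar{\mathcal{F}}$ satisfy, for all $t,x\ge0$,
\[
\Prob\{\sup_{0\le s\le t}[\gamma(s)-S_C(s)]>x\}\le k(x).
\]
Then $A^*\sim_{sc}\langle g+k,\ \beta\wedge\gamma\rangle$.
\end{theorem}

\begin{IEEEproof}
The quantity $A\otimes(\beta\wedge\gamma)(s)$ is at most $A\otimes\beta(s)$, and also at most $A(0)+\gamma(s)=\gamma(s)$. Since $A^*(s)$ is either $S(s)$ or $S_C(s)$,
\begin{multline*}
A\otimes(\beta\wedge\gamma)(s)-A^*(s)\\
\le\max\{A\otimes\beta(s)-S(s),\ \gamma(s)-S_C(s)\}.
\end{multline*}
Take the supremum over $s\in[0,t]$ and apply the union bound.
\end{IEEEproof}

\begin{remark}
Since $g$ and $k$ are non-increasing, $g+k\le g\otimes k$. So Theorem~\ref{thm:service} also holds with a bounding function of the form used in~\cite{WJM}. If in addition $A$ satisfies (\ref{eq:c2}) with curve $\alpha$ and bounding function $f$, the proof of (\ref{eq:U}), applied to $(A,A^*)$, gives
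\[
\Prob\{B(t)>x\}\le f\otimes(g+k)\bigl(x-\alpha\oslash(\beta\wedge\gamma)(0)\bigr).
\]
\end{remark}

\section{Related Work}\label{sec:related}

The closest earlier work is~\cite{WJM}, to which the models and the statement of Theorem~\ref{thm:main} are due. We know of no other proof of the two-sided statement, and of no earlier correction.

In the deterministic setting, bounding a backlog by the vertical distance between two curves goes back to Cruz~\cite{Cruz}; see also Le~Boudec and Thiran~\cite{LBT}. Kansal \emph{et al.}~\cite{Kansal} describe harvested energy by deterministic two-sided envelopes.

In the stochastic setting, (\ref{eq:U}) is the backlog bound found in Jiang~\cite{Jiang} and, in a related form, in Ciucu \emph{et al.}~\cite{CBL}. Adding and subtracting the two curves is the usual device in such proofs, and it is used in~\cite{WJM} too. Identity (\ref{eq:id}) performs this step before any supremum or infimum is taken, which lets one line serve both directions. Our probability estimates are the elementary union bounds behind \cite[Lemma~2.4]{Jiang} and \cite[Lemma~1]{WJM}. Their optimal form for sums with given marginals is due to Makarov~\cite{Makarov}; see also Frank \emph{et al.}~\cite{FNS}.

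It is well known that a single window bounds the backlog of a constant-rate queue from below; see, for example, Liebeherr \emph{et al.}~\cite[Section~IV-A]{LBC}. Theorem~\ref{thm:lower} carries that observation over to the discharging model. Finally, Wang \emph{et al.}~\cite{Wang} apply stochastic network calculus to renewable supply and storage in power grids.

\section{Conclusion and Future Work}\label{sec:conclusion}

The residual energy theorem of~\cite{WJM} follows from one identity, a union bound, and a look at the empty window. The same identity gives a non-degenerate lower bound when the curves are compared over the elapsed time only.

Two questions are left open here. The first is how to obtain the hypothesis of Theorem~\ref{thm:service} from a charging model when $\mathcal{P}$ is nonlinear. The second is how to extend Theorem~\ref{thm:lower} to a battery of finite capacity, where overflow makes the stored energy differ from $C-C^*$.

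\end{document}
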